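# Exact Conditions for Indexability of Restless Bandits Relative to a Family of Policies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Niño-Mora (2021) derived indexability of a finite-state restless bandit, and correctness of an adaptive-greedy index algorithm, from two properties of a family of policies: the family contains an optimal policy at every price, and resource consumption is monotone on it. The family had to be a connected lattice. We replace monotonicity and the lattice assumption by a weaker condition on pairs of policies, and prove indexability on arbitrary measurable state spaces, for families with a limit property that is automatic in the finite case. The condition is necessary if the conclusion is to hold for all rewards and price intervals. We also determine the families for which the 2021 theorem, including its algorithmic conclusion, is true: they are exactly the antimatroids. As an application, we give an exact indexability criterion for bandits with state-dependent setdown delays, and a two-stage index algorithm whose second stage takes $O(n\log n)$ operations.

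**Keywords:** restless bandits; Whittle index; indexability; antimatroids; adaptive-greedy algorithm; setdown delays

## 1. Introduction

### 1.1. Background

A *restless bandit* is a project that is either engaged or rested at each decision time, and whose state can change under both actions. Whittle [1] proposed charging a price $\lambda$ for the resource that the project consumes. The project is *indexable* if each state has a critical price, its *Whittle index*, below which engaging is optimal and above which resting is optimal. This extends the Gittins index [2] and gives a widely used priority rule. Indexability can fail, so it must be established for each model. See the review [3].

### 1.2. Indexability Relative to a Family of Policies

A stationary policy is described by its *active set*, a subset of the set $C$ of controllable states. Most proofs of indexability start from a family $\mathcal F$ of structured active sets. The approach through *partial conservation laws* (PCLs) requires marginal resource consumption to be positive at every controllable state under every member of $\mathcal F$. It was developed for finite [4,5], countable [6] and real [7] state spaces. The recent extension [8] treats threshold policies on real intervals under the average criterion, and allows certain exceptional states.

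Our starting point is Theorem 1 of Niño-Mora [9], which relaxed this positivity requirement and removed the submodularity and supermodularity assumptions of Yao [10]. Write $G^S$ for the vector of discounted resource consumption under active set $S$. The hypotheses of that theorem are:

- **(M)** $G^S\le G^T$ and $G^S\ne G^T$ whenever $S\subsetneq T$ are members of $\mathcal F$.
- **(O)** At every price, some member of $\mathcal F$ is optimal.

The state space is finite, and $\mathcal F$ is a *connected lattice*. That is, it contains $\emptyset$ and $C$, is closed under unions and intersections, and is *connected*: nested members are joined by a chain in $\mathcal F$ that adds one state at a time. The conclusion is that the project is indexable and that the adaptive-greedy algorithm $\mathrm{AG}_{\mathcal F}$, with arbitrary tie-breaking, computes the indices in nonincreasing order.

### 1.3. Index Computation

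Akbarzadeh and Mahajan [11] give other sufficient conditions for indexability, and a cubic-time algorithm for finite indexable Markov projects. Gast, Gaujal and Khun [12] test indexability and compute the index in subcubic time. They also show that ties make the usual definitions of indexability ambiguous. These algorithms process one numerical instance, whereas conditions such as (M) and (O) can settle a whole model.

The model treated in [9] is a bandit with switching penalties, whose index is due to Asawa and Teneketzis [13]. Extending [14], that paper computes the index of an $n$-state project by a cubic first stage and a quadratic second stage. Its setdown delays cannot depend on the state.

### 1.4. Motivation and Goals

The proof in [9] walks along the boundary of a polygon, so it needs finitely many policies. It also invokes both lattice operations. This excludes switching curves on infinite state spaces, and families such as convex sets. Our first goal is to find the condition on which indexability actually depends. The second is to determine for which families the algorithm is guaranteed to work. The third is to allow state-dependent setdown delays.

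### 1.5. Contributions

For the first goal, Theorem 1 shows that the only obstruction to deducing indexability from (O) is a *reversal pair*, a sign pattern involving two members of $\mathcal F$. The state space is any measurable space, rewards may be unbounded, and no continuity in the state is assumed. The family needs only a limit property, which cannot be dropped. Sufficiency extends to the average criterion under a recurrence condition. As in [9], and unlike in the PCL theorems, (O) is a hypothesis.

For the second goal, Theorem 2 shows that the theorem of [9] holds for a family containing $\emptyset$ and $C$ if and only if the family is an *antimatroid*. Boyd and Faigle [15] and Kempner and Levit [16] characterized antimatroids through greedy algorithms for other optimization problems. We know of no such result for index computation.

We also correct one point in [9]. Its hypotheses do not make the indifference price of each state unique, although its definition of indexability requires this (Example 2). Theorem 1(c) gives the exact additional condition.

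For the third goal, Theorem 3 shows that indexability for all admissible rewards and costs is equivalent to the pointwise inequality $\psi>\beta P\psi$. Here $\psi$ is the setdown delay transform, $P$ the transition kernel and $\beta$ the discount factor.

### 1.6. Structure of the Paper and Notation

Section 2 describes the model. Sections 3, 4 and 5 address the three goals in order, and Section 6 concludes. Table 1 lists the main notation.

**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $\mathcal Y$, $C$ | states, controllable states |
| $R^a$, $Q^a$, $\Phi^a$ | reward, resource use and discounted kernel of action $a$ |
| $F^S$, $G^S$ | reward and resource metrics |
| $f^S$, $g^S$ | marginal reward and resource metrics |
| $V(\lambda)$, $\Delta(\lambda)$ | optimal value, advantage of engaging |
| $\underline S(\lambda)$, $\overline S(\lambda)$ | smallest and largest optimal active sets |
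| $\partial S$ | $\{y\in C\setminus S: S\cup\{y\}\in\mathcal F\}$ |

## 2. Project Model and Its Price Problem

### 2.1. Performance Metrics

Let $\mathcal Y$ be a measurable space and $C\subseteq\mathcal Y$ a measurable set. Actions $1$ (engage) and $0$ (rest) are available on $C$, and only action $0$ elsewhere. Action $a$ has a reward $R^a$, a resource use $Q^a$ of either sign, and a nonnegative kernel $\Phi^a$ that includes discounting. This covers semi-Markov projects. In discrete time, $\Phi^a=\beta P^a$.

**Assumption 1.** *There are a measurable $w\ge1$ and $\gamma<1$ with $\Phi^aw\le\gamma w$. The functions $R^a,Q^a$ are measurable and $w$-bounded, that is, bounded in absolute value by a multiple of $w$.*

For a measurable active set $S\subseteq C$, let $R^S,Q^S,\Phi^S$ be the data of the action it prescribes. The metrics $F^S,G^S$ are the unique $w$-bounded solutions of

$$F^S=R^S+\Phi^SF^S,\qquad G^S=Q^S+\Phi^SG^S. \tag{1}$$

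They are $w$-bounded uniformly in $S$. The marginal metrics are defined on $C$ by

$$f^S=R^1-R^0+(\Phi^1-\Phi^0)F^S,\qquad g^S=Q^1-Q^0+(\Phi^1-\Phi^0)G^S. \tag{2}$$

The next identity is a standard work decomposition; compare [5,6].

**Lemma 1.** *For any active sets $S,T$,*
$$G^T-G^S=\sum_{k\ge0}(\Phi^T)^k\big[(1_T-1_S)g^S\big].$$

**Proof.** By (1) and (2), $G^T-G^S=(1_T-1_S)g^S+\Phi^T(G^T-G^S)$. Iterate, using Assumption 1. □

### 2.2. The Whittle Index

We use the following standard consequences of the contraction principle. The optimal value at price $\lambda$ is $V(\lambda)=\max_S(F^S-\lambda G^S)$. It is the unique $w$-bounded solution of

$$V(\lambda)=\max_a W^a(\lambda),\qquad W^a(\lambda)=R^a-\lambda Q^a+\Phi^aV(\lambda).$$

Put $\Delta=W^1-W^0$ on $C$. A set $S$ is *$\lambda$-optimal*, meaning $F^S-\lambda G^S=V(\lambda)$, exactly when

$$\underline S(\lambda):=\{\Delta(\lambda)>0\}\ \subseteq\ S\ \subseteq\ \{\Delta(\lambda)\ge0\}=:\overline S(\lambda).$$

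Equivalently, $f^S-\lambda g^S$ is nonnegative on $S$ and nonpositive on $C\setminus S$. In that case $\Delta(\lambda)=f^S-\lambda g^S$.

**Definition 1.** Let $J$ be an open interval. The project is *$\mathcal F$-indexable on $J$*, with index $\lambda^*:C\to[-\infty,\infty]$, if:

(i) for every $\lambda\in J$, the sets $\{\lambda^*>\lambda\}$ and $\{\lambda^*\ge\lambda\}$ are $\lambda$-optimal members of $\mathcal F$;

(ii) for each $y\in C$ and all but countably many $\lambda\in J$, a $\lambda$-optimal member of $\mathcal F$ contains $y$ if and only if $\lambda\le\lambda^*_y$.

It is *strictly* $\mathcal F$-indexable on $J$ if, in addition, $\Delta_y(\lambda)$ has the sign of $\lambda^*_y-\lambda$ for all $y\in C$ and $\lambda\in J$.

When no interval is mentioned, $J=\mathbb R$, and then (ii) makes the index unique. We say that (O) holds *on $J$* if it holds for the prices in $J$.

## 3. An Exact Condition for $\mathcal F$-Indexability

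### 3.1. Reversal Pairs and the Main Result

Call $L$ a *cluster set* of a sequence $(S_n)$ if $\liminf S_n\subseteq L\subseteq\limsup S_n$. Call $\mathcal F$ *closed* if every sequence in $\mathcal F$ has a cluster set in $\mathcal F$.

Finite families are closed, since some member recurs infinitely often. Families stable under $\liminf$, or under $\limsup$, are closed too. Examples are the measurable increasing sets of any partial order, the Borel convex subsets of $\mathbb R^d$, and the complements of the latter.

**Definition 2.** An ordered pair $(S,T)$ of members of $\mathcal F$ is a *reversal pair* if $T\not\subseteq S$ and

$$g^S\le0,\ g^T\le0\ \text{ on }T\setminus S,\qquad g^S\ge0,\ g^T\ge0\ \text{ on }S\setminus T. \tag{3}$$

Condition **(NR)** states that there is no reversal pair. It does not involve the rewards.

**Theorem 1.** *Let $\mathcal F$ be a closed family of active sets.*

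(a) *If (NR) holds and (O) holds on $J$, the project is $\mathcal F$-indexable on $J$. If $\lambda^*_y\in J$, then $f^S_y=\lambda^*_yg^S_y$ for $S=\{\lambda^*\ge\lambda^*_y\}$.*

(b) *If (NR) fails, there are rewards and an open interval $J$ on which (O) holds but the project is not $\mathcal F$-indexable.*

(c) *Under (M), the project is strictly $\mathcal F$-indexable on $J$ if and only if $\underline S(\lambda),\overline S(\lambda)\in\mathcal F$ for all $\lambda\in J$.*

(d) *If (M) holds, $\emptyset,C\in\mathcal F$, and the project is $\mathcal F$-indexable, then its index is finite.*

Before the proof, we compare (NR) with the earlier conditions.

**Lemma 2.** *Each of the following implies (NR):*

(a) *(M) holds, and for all $S,T\in\mathcal F$ at least one of $S\cup T$ and $S\cap T$ lies in $\mathcal F$.*

(b) *$g^S>0$ on $C\setminus S$ for every $S\in\mathcal F$. This also implies (M).*

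*Moreover, each of (M) and (NR) implies*

$$g^S_y>0\quad\text{for }S\in\mathcal F,\ y\in\partial S, \tag{4}$$

*and (4) implies (M) if $C$ is finite and $\mathcal F$ is connected.*

**Proof.** For (a), let $(S,T)$ be a reversal pair. Lemma 1 gives $G^{S\cup T}\le G^S$ and $G^{S\cap T}\ge G^T$. Since $S\subsetneq S\cup T$ and $S\cap T\subsetneq T$, one of these contradicts (M). Part (b) follows from (3) and Lemma 1.

Next, let $T=S\cup\{y\}$ with $y\in\partial S$. Applying Lemma 1 in both directions shows that $G^T_y-G^S_y$, $g^S_y$ and $g^T_y$ have the same sign. If that sign is not positive, then $G^T\le G^S$ and $(S,T)$ is a reversal pair. The last assertion follows by applying Lemma 1 along a chain. □

Thus (NR) coincides with (M) on the connected lattices of [9]. For other families, (M) and either one of the two lattice operations suffice, without connectivity.

### 3.2. Proving Theorem 1: One-Sided Limits of Optimal Policies

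A *left limit at $\lambda$* is a measurable cluster set of a sequence of $\lambda_n$-optimal sets, where $\lambda_n<\lambda$ and $\lambda_n\to\lambda$. A *right limit* is defined with $\lambda_n>\lambda$. The next lemma is an envelope argument in the spirit of [17], applied to each state separately.

**Lemma 3.** *A left limit $L$ at $\lambda$ is $\lambda$-optimal, with $G^L=-V'(\lambda-)$ and $g^L=-\Delta'(\lambda-)$. At any state with $\Delta_y(\lambda)=0$,*

$$y\in L\ \Rightarrow\ g^L_y\ge0,\qquad y\notin L\ \Rightarrow\ g^L_y\le0. \tag{5}$$

*The same holds for right limits, with right derivatives and with the inequalities in (5) reversed.*

**Proof.** Each $V_y$ is convex, and its difference quotients are bounded by a fixed multiple of $w_y$. Hence $H=-V'(\lambda-)$ exists and is measurable and $w$-bounded. By dominated convergence, $W^a$ is continuous and has left derivative $-(Q^a+\Phi^aH)$ at $\lambda$.

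Let $L$ be a cluster set of the $\lambda_n$-optimal sets $S_n$. Fix $y$, and let $a$ be the action of $L$ at $y$. Infinitely many $S_n$ take action $a$ at $y$, and for those $n$ we have $V_y(\lambda_n)=W^a_y(\lambda_n)$. So $V_y$ and $W^a_y$ have the same value and the same left derivative at $\lambda$.

As $y$ was arbitrary, $L$ is $\lambda$-optimal and $H=Q^L+\Phi^LH$. Uniqueness in (1) gives $H=G^L$, and then $g^L=-\Delta'(\lambda-)$.

Finally, let $\Delta_y(\lambda)=0$. If $y\in L$, then $\Delta_y(\lambda_n)\ge0$ infinitely often, so $\Delta_y'(\lambda-)\le0$. If $y\notin L$, both inequalities are reversed. This proves (5). The argument for right limits is the same. □

**Lemma 4.** *Let $\mathcal F$ be closed and let (O) hold on $J$. Suppose that at each $\lambda\in J$ the family contains only one left limit $S^-(\lambda)$ and only one right limit $S^+(\lambda)$, and that $S^+(\lambda)\subseteq S^-(\lambda)$. Then the project is $\mathcal F$-indexable on $J$, with*
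$$\{\lambda^*\ge\lambda\}=S^-(\lambda),\qquad \{\lambda^*>\lambda\}=S^+(\lambda).$$

**Proof.** Both limits exist by closedness and (O). Fix $y\in C$ and $\lambda\in J$. There is $\varepsilon>0$ such that every member of $\mathcal F$ that is optimal at some price in $(\lambda-\varepsilon,\lambda)$ agrees with $S^-(\lambda)$ at $y$. Otherwise, a sequence of disagreeing members would have a cluster set in $\mathcal F$, which would be a second left limit. The same holds on $(\lambda,\lambda+\varepsilon)$ with $S^+(\lambda)$.

Let $u(\mu)=1$ if $y\in S^-(\mu)$, and $u(\mu)=0$ otherwise. The set $S^-(\mu)$ is a $\mu$-optimal member of $\mathcal F$. So $u$ equals $u(\lambda)$ just to the left of $\lambda$, and equals $1_{S^+(\lambda)}(y)\le u(\lambda)$ just to the right. Therefore $u$ is left-continuous and locally nonincreasing, hence nonincreasing on $J$.

Define $\lambda^*_y=\sup\{\mu\in J:u(\mu)=1\}$, with $\sup\emptyset=-\infty$. The two level-set identities follow, and they give Definition 1(i). By the first paragraph, the prices at which two optimal members of $\mathcal F$ disagree at $y$ have no accumulation point in $J$. This gives Definition 1(ii). □

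**Proof of Theorem 1.** (a) Fix $\lambda\in J$. Any two $\lambda$-optimal sets differ only where $\Delta(\lambda)=0$.

Suppose that $L,L'\in\mathcal F$ are distinct left limits. Lemma 3 gives $g^L=g^{L'}$, and (5) forces this function to vanish wherever they differ. Then $(L,L')$ or $(L',L)$ is a reversal pair. So the left limit $S$ in $\mathcal F$ is unique, and likewise so is the right limit $T$.

By (5) and its reversed form, $(S,T)$ satisfies (3). Condition (NR) forces $T\subseteq S$, and Lemma 4 applies. At price $\lambda^*_y$, the two level sets are optimal and differ at $y$. Hence $\Delta_y(\lambda^*_y)=0$, which is the stated formula.

(b) Let $(S,T)$ be a reversal pair. Set $R^a_y=0$ if $S$ or $T$ takes action $a$ at $y$, and $R^a_y=-w_y$ otherwise. Then $F^S=F^T=0$. So $f^S=f^T$ equals $w$ on $S\cap T$, equals $-w$ on $C\setminus(S\cup T)$, and vanishes elsewhere.

Choose $\varepsilon>0$ with $\varepsilon|g^S|,\varepsilon|g^T|\le w$. By (3) and the optimality test of Section 2.2, $S$ is optimal on $(-\varepsilon,0]$ and $T$ is optimal on $[0,\varepsilon)$. Thus (O) holds on $J=(-\varepsilon,\varepsilon)$. For $y\in T\setminus S$, Definition 1(ii) would require both $\lambda^*_y<0$ and $\lambda^*_y>0$.

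(c) Necessity follows from Definition 1. For sufficiency, note that (O) holds on $J$, and let $L\in\mathcal F$ be a left limit at $\lambda$. Then $L\subseteq\overline S(\lambda)$. Since $-G_y^{\overline S(\lambda)}$ is a subgradient of $V_y$ at $\lambda$,
$$G^{\overline S(\lambda)}\le-V'(\lambda-)=G^L.$$
Condition (M) gives $L=\overline S(\lambda)$. Similarly, each right limit in $\mathcal F$ equals $\underline S(\lambda)$. Lemma 4 now yields strict indexability.

(d) The $n$-optimal sets $S_n=\{\lambda^*\ge n\}$ decrease to $L=\{\lambda^*=\infty\}$, so $L\in\mathcal F$. By convexity of $V$, the functions $G^{S_n}$ are nonincreasing in $n$. Passing to the limit in (1) identifies their limit as $G^L$. Optimality gives
$$n\,(G^{S_n}-G^\emptyset)\le F^{S_n}-F^\emptyset,$$
whose right side is uniformly $w$-bounded. Hence $G^L\le G^\emptyset$, and (M) gives $L=\emptyset$. Using prices $-n$ and comparing with $C$ shows in the same way that $\{\lambda^*>-\infty\}=C$. □

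### 3.3. Closedness Cannot Be Dropped

**Example 1.** Let $J=(-\varepsilon,\varepsilon)$. For each $r\in J$ take a terminal state with $\Phi^a=0$, $R^a=ar$ and $Q^a=a$. Its value is $(r-\lambda)^+$. Any $D\in C^2[-\varepsilon,\varepsilon]$ satisfies
$$D(\lambda)=D(\varepsilon)+D'(\varepsilon)(\lambda-\varepsilon)+\int_J(r-\lambda)^+D''(r)\,dr .$$
So $D$ is the advantage on $J$ of an additional state with
$$R^1-R^0=D(\varepsilon)-\varepsilon D'(\varepsilon),\qquad Q^1-Q^0=-D'(\varepsilon),$$
and with kernels $\Phi^1=(D'')^+dr$ and $\Phi^0=(D'')^-dr$.

Add four such states: $y$ with advantage $\lambda$, and $z_0,z_1,z_2$ with advantages
$$D_j(\lambda)=-\lambda^5\big(2+\sin(1/\lambda+2\pi j/3)\big),\qquad D_j(0)=0.$$
For small $\varepsilon$, Assumption 1 holds with $w=1$. Also, $\max_jD_j'(\mu)\ge\mu^3/2-15\mu^4>0$ for $0<\mu<\varepsilon$.

Let $S_\lambda$ consist of the terminal states $r\ge\lambda$, together with $y$ if $\lambda>0$, and with the $z_j$ if $\lambda\le0$. The family $\{S_\lambda:\lambda\in J\}$ satisfies (O) on $J$. To check (NR), suppose $S_\mu\not\subseteq S_\lambda$. If $\mu<\lambda$, then $S_\mu\setminus S_\lambda$ contains a terminal state, where $g=1$. Otherwise $\lambda\le0<\mu$, and some $z_j\in S_\lambda\setminus S_\mu$ has $g^{S_\mu}_{z_j}=-D_j'(\mu)<0$. So (NR) holds, yet $\Delta_y(\lambda)=\lambda$ rules out indexability.

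### 3.4. The Average Criterion

Consider an undiscounted discrete-time project with transition kernels $P^a$. Suppose that for some state $o$, with $\{o\}$ measurable, Assumption 1 holds for the kernels $\Phi^a(y,\cdot)=P^a(y,\cdot\setminus\{o\})$. Put $N^S=\sum_{k\ge0}(\Phi^S)^k1$. Define $f^S,g^S$ by (2), with $F^S,G^S$ replaced by the biases
$$F^S-\frac{F^S_o}{N^S_o}N^S,\qquad G^S-\frac{G^S_o}{N^S_o}N^S.$$
Call a set $\lambda$-optimal if it attains the maximum everywhere in

$$\rho+h=\max_a\{R^a-\lambda Q^a+P^ah\},\qquad h_o=0, \tag{6}$$

and let $\Delta$ be the active term minus the passive term.

**Proposition 1.** *With these definitions, Theorem 1(a) remains valid.*

**Proof.** Let $V(\lambda,\rho)=\max_S(F^S-\lambda G^S-\rho N^S)$. The equation $V_o(\lambda,\rho)=0$ has the unique root
$$\rho(\lambda)=\sup_S\,(F^S_o-\lambda G^S_o)/N^S_o,$$
which is convex and Lipschitz. Hence $\rho(\lambda)$ and $h(\lambda)=V(\lambda,\rho(\lambda))$ form the unique solution of (6) with $w$-bounded $h$.

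Each $V_y$ is jointly convex, with Lipschitz constant at most a fixed multiple of $w_y$. So $h$ has one-sided derivatives and uniformly $w$-bounded difference quotients. The proof of Lemma 3 shows that a left limit $L$ is $\lambda$-optimal, and that $H=-h'(\lambda-)$ and $\kappa=-\rho'(\lambda-)$ satisfy
$$H=Q^L-\kappa+\Phi^LH,\qquad H_o=0.$$
Thus $H$ is the resource bias of $L$, which gives $g^L=-\Delta'(\lambda-)$ and (5). Right limits are treated alike. Solving (6) under a $\lambda$-optimal $S$ also gives $\Delta(\lambda)=f^S-\lambda g^S$. The proofs of Lemma 4 and Theorem 1(a) use nothing further. □

## 4. For Which Families Is the Adaptive-Greedy Algorithm Correct?

### 4.1. The Algorithm and Antimatroids

We return to the discounted setting. The following algorithm is due to Niño-Mora [4,5,9].

> **Algorithm $\mathrm{AG}_{\mathcal F}$.** Set $S:=\emptyset$. While $\partial S\neq\emptyset$, choose any $y\in\partial S$ maximizing $f^S_y/g^S_y$, output $y$ and this ratio, and add $y$ to $S$.

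A run is *correct* if it does not halt with $S\ne C$, each chosen state has the largest index outside the current set, and each output ratio equals that index.

A family containing $\emptyset$ and $C$ is an *antimatroid* if

$$S,T\in\mathcal F,\ T\not\subseteq S\quad\Longrightarrow\quad T\cap\partial S\ne\emptyset. \tag{7}$$

For finite $C$, this is equivalent to being connected and closed under unions. Repeated use of (7) gives both properties, and connectivity applied to $S\subsetneq S\cup T$ gives (7). See [18] for background.

**Theorem 2.** *Let $\emptyset,C\in\mathcal F$.*

(a) *Let $\mathcal F$ be a closed antimatroid in which $\partial S$ is finite whenever $S$ is finite. Under (M) and (O), the project is $\mathcal F$-indexable with a finite index, and every run of $\mathrm{AG}_{\mathcal F}$ is correct.*

(b) *Let $C$ be finite, and suppose that $\mathcal F$ is not an antimatroid. For each $\beta\in(1/2,1)$ there is an $\mathcal F$-indexable discrete-time project on $C$, with discount factor $\beta$ and $Q^a=a$, that satisfies (M) and (O) and admits an incorrect run.*

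For finite $C$, every antimatroid meets the requirements of (a), so the characterization is exact.

### 4.2. Proving Theorem 2

We need a standard local test for antimatroids.

**Lemma 5.** *Let $C$ be finite and let $\mathcal F\ni\emptyset,C$ be connected. If $S\cup\{y,z\}\in\mathcal F$ whenever $S\in\mathcal F$ and $y,z\in\partial S$, then $\mathcal F$ is an antimatroid.*

**Proof.** Let $T\not\subseteq S$. On a chain from $\emptyset$ to $T$, let $y$ be the first added state outside $S$, and let $T'\subseteq S$ be the preceding set. Then $y\in\partial T'$. The hypothesis keeps $y$ in the boundary at each step of a chain from $T'$ to $S$. □

Our counterexamples use *fan projects*. Partition $C$ into $\{y\}$ and two nonempty sets $K,B$. Take $Q^a=a$ and $R^a_x=ar_x$, and make every $x\ne y$ absorbing under both actions. From $y$, with probability $\theta$, engaging leads to a uniform state of $B$ and resting to a uniform state of $K$. With the remaining probability, both actions lead to one fixed state of $K$.

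For $x\ne y$ we have $g^T_x=1$ and $\Delta_x(\lambda)=r_x-\lambda$. With $\alpha=\theta\beta/(1-\beta)$,

$$g^T_y=1-\alpha+\alpha\left(\frac{|T\cap B|}{|B|}+\frac{|K\setminus T|}{|K|}\right), \tag{8}$$

$$\Delta_y(\lambda)=r_y-\lambda+\frac{\alpha}{|B|}\sum_{x\in B}(r_x-\lambda)^+-\frac{\alpha}{|K|}\sum_{x\in K}(r_x-\lambda)^+. \tag{9}$$

**Proof of Theorem 2.** (a) Condition (M) gives (4), which together with (7) gives (NR). Theorem 1(a,d) supplies a finite index.

Suppose that a run has correctly reached $S\ne C$. The set $\partial S$ is finite, and it is nonempty by (7). Let $\mu$ be the largest index on it. For $x\in C\setminus S$, applying (7) to $T=\{\lambda^*\ge\lambda^*_x\}$ gives $\lambda^*_x\le\mu$. Hence
$$\{\lambda^*>\mu\}\subseteq S\subseteq L:=\{\lambda^*\ge\mu\},$$
and $S$ is $\mu$-optimal.

For $y\in\partial S$ we have $f^S_y-\mu g^S_y=\Delta_y(\mu)\le0$, with equality if $\lambda^*_y=\mu$. So the maximal ratio is $\mu$, and the chosen state $y$ has $\Delta_y(\mu)=0$.

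Suppose $y\notin L$. Applying (7) to $L$ and $S\cup\{y\}$ gives $y\in\partial L$, so $g^L_y>0$. This contradicts (5), because $L$ is a left limit at $\mu$ by Lemma 4. Thus $\lambda^*_y=\mu$, and the step is correct.

(b) Suppose first that some members $S\subsetneq T$ are not joined by a chain of single-state steps. Make all states absorbing, with zero passive reward. Give active reward $2$ on $S$, $1$ on $T\setminus S$, and $0$ elsewhere. Then (M) and (O) hold, and the index equals the active reward. A correct run would pass through $S$ and then $T$, which is impossible.

Now let $\mathcal F$ be connected. By Lemma 5, there are $S\in\mathcal F$ and distinct $y,z\in\partial S$ such that $K=S\cup\{z\}$ has $K\cup\{y\}\notin\mathcal F$. Take a chain from $K$ to $C$, and let $U$ be the set of states added before $y$. Then $U\ne\emptyset$, and $K\cup U$ and $K\cup U\cup\{y\}$ lie in $\mathcal F$.

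Form the fan project with $B=C\setminus(K\cup\{y\})$. Since $\beta>1/2$, we can choose $\theta$ so that $1<\alpha\le1+1/(2|C|)$. By (8), $g^T_y=1-\alpha<0$ when $T\setminus\{y\}=K$. For every other $T$,

$$g^T_y\ge1-\alpha+\alpha/|C|>\alpha-1>0. \tag{10}$$

Because $y\notin\partial K$, condition (4) holds. Lemma 2 then gives (M).

Set $r=1$ on $S$, $r_z=0$, $r=-1$ on $U$, and $r=-2$ on $B\setminus U$. Choose $r_y$ so that $\Delta_y(0)=0$. Away from its breakpoints, $\Delta_y$ has slope $-g^T_y$, where $T=\{x\ne y:r_x>\lambda\}$. Therefore $\Delta_y$ is negative on $(0,\infty)$ and on $[-1,0)$, and $\Delta_y(-1)=1-\alpha$. By (10), it has exactly one further zero $\ell\in(-2,-1)$, and is positive below $\ell$.

As the price falls, the sets
$$\emptyset,\quad S,\quad K,\quad K\cup U,\quad K\cup U\cup\{y\},\quad C$$
are successively optimal. So (O) holds, and the project is $\mathcal F$-indexable with $\lambda^*_y=\ell$ and $\lambda^*_x=r_x$ for $x\neq y$.

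A run whose first $|S|$ steps are correct reaches $S$. Since $S$ is $0$-optimal, all ratios on $\partial S$ are nonpositive, and the ratio of $y$ is zero. The run may therefore choose $y$ and output $0\ne\ell$. □

### 4.3. Consequences and Examples

The *bottom-up* algorithm starts from $C$ and repeatedly removes a state of least ratio, subject to staying in $\mathcal F$.

**Corollary 1.** *Let $C$ be finite and $\emptyset,C\in\mathcal F$. Conditions (M) and (O) guarantee correctness of every run of both algorithms if and only if $\mathcal F$ is a connected lattice.*

**Proof.** Interchange the two actions on $C$ and negate all resource uses. This complements active sets, negates prices and indices, preserves (M) and (O), and interchanges the algorithms. By Theorem 2, the guarantee holds exactly when both $\mathcal F$ and its family of complements are antimatroids. □

**Example 2** (failure of strictness). Take the fan project with $K=\{z\}$, $B=\{u\}$, $\theta=1$, $\beta=2/3$ and $(r_z,r_u,r_y)=(0,-1,0)$. By (9),
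$$\Delta_y(\lambda)=\begin{cases}-\lambda,&\lambda\ge0,\\ \lambda,&-1\le\lambda\le0,\\ -2-\lambda,&\lambda\le-1.\end{cases}$$
The chain $\emptyset\subset\{z\}\subset\{z,u\}\subset C$ is a connected lattice that satisfies (M) and (O). Yet engaging at $y$ is optimal at price $0$ and not at price $-1$. So the conclusion of [9, Theorem 1(a)] holds in the sense of Definition 1, but not in the strict sense defined in [9, Section 3.1].

**Example 3** (a model that no lattice covers). Take the fan projects with $K=\{z\}$, $B=\{u,v\}$, $\theta=1$ and $\beta=3/5$, and any rewards with $r_y\le\max(r_u,r_v)$. Let $\mathcal F$ consist of the sets that contain $y$ only if they meet $B$. This is an antimatroid. Equation (8) gives (4), and (9) gives $\underline S(\lambda)\in\mathcal F$. So Theorem 2 covers the whole model.

Now consider the reward vectors $(r_z,r_u,r_v,r_y)=(1,2,-1,1)$, $(1,-1,2,1)$ and $(1,-1,-1,-1)$. Their unique $0$-optimal sets are $\{z,u,y\}$, $\{z,v,y\}$ and $\{z\}$. A lattice satisfying (O) throughout the model must therefore contain $\{z\}$ and $\{z,y\}$. It violates (M), since $g^{\{z\}}_y=-1/2$.

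## 5. Application to Projects with State-Dependent Setdown Delays

### 5.1. Model and Indexability Criterion

Consider a non-restless bandit on a measurable space $\mathcal X$, with transition kernel $P$ and discount factor $\beta\in(0,1)$. Its reward $R$, setup cost $c$ and setdown cost $d$ are bounded and measurable. The measurable functions $\phi,\psi:\mathcal X\to(0,1]$ give the expected discount over a setup delay and a setdown delay. Delays count as active time. Put $e=(1-\psi)/(1-\beta)$.

We use the restless reformulation of [9], with $\mathcal Y=C=\{0,1\}\times\mathcal X$. The first coordinate records whether the project is set up.

| State, action | Reward | Resource | Discounted kernel |
|---|---|---|---|
| $(1,i)$, engage | $R_i$ | $1$ | $\beta P(i,\cdot)$ on $\{1\}\times\mathcal X$ |
| $(1,i)$, rest | $-d_i$ | $e_i$ | mass $\beta\psi_i$ at $(0,i)$ |
| $(0,i)$, engage | $\phi_iR_i-c_i$ | $(1-\beta\phi_i)/(1-\beta)$ | $\beta\phi_iP(i,\cdot)$ on $\{1\}\times\mathcal X$ |
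| $(0,i)$, rest | $0$ | $0$ | mass $\beta$ at $(0,i)$ |

As in [9], let $\mathcal F$ consist of the sets $S_0\oplus S_1=(\{0\}\times S_0)\cup(\{1\}\times S_1)$ with measurable $S_0\subseteq S_1$. This family is closed.

**Assumption 2.** *$d+\psi c+(1-\phi\psi)\bar R\ge0$, where $\bar R=\sum_{t\ge0}\beta^tP^tR$.*

This holds, in particular, if $R,c,d\ge0$. Define
$$\tilde R=R+d-\beta Pd,\qquad q=\frac{\psi-\beta P\psi}{1-\beta}=1+\beta Pe-e.$$
For a measurable $X\subseteq\mathcal X$, let $\tilde F^X_i$ and $\tilde G^X_i$ be the expected discounted sums of $\tilde R$ and $q$ along the $P$-chain started at $i$, over the periods before it first lies outside $X$.

**Theorem 3.** *Let Assumption 2 hold.*

(a) *If $\psi>\beta P\psi$ everywhere, the project is strictly $\mathcal F$-indexable, with finite index*

$$\lambda^*_{(1,i)}=\max_{X\ni i}\frac{\tilde F^X_i}{\tilde G^X_i},\qquad
\lambda^*_{(0,i)}=\max_{X\ni i}\frac{\phi_i\tilde F^X_i-c_i-\phi_id_i}{\phi_i\tilde G^X_i+(1-\phi_i\psi_i)/(1-\beta)}. \tag{11}$$

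(b) *If some state has $q_i<0$, or $q_i=0<\tilde R_i$, the project has no finite index. Hence $\psi>\beta P\psi$ is necessary and sufficient for a finite index to exist for all $R,c,d$ satisfying Assumption 2.*

**Proof.** (a) Under $S=S_0\oplus S_1\in\mathcal F$, a project that is set down rests forever. Telescoping gives

$$F^S_{(1,i)}=\tilde F^{S_1}_i-d_i,\qquad G^S_{(1,i)}=\tilde G^{S_1}_i+e_i. \tag{12}$$

For $i\in S_0$, the metrics at $(0,i)$ are the numerator and denominator of the second ratio in (11), with $X=S_1$. For $i\notin S_0$ they vanish, and $g^S_{(0,i)}\ge(1-\beta\phi_i)/(1-\beta)>0$. For $i\notin S_1$,

$$f^S_{(1,i)}=(\tilde R+\beta P\tilde F^{S_1})_i,\qquad g^S_{(1,i)}=(q+\beta P\tilde G^{S_1})_i>0. \tag{13}$$

Lemma 2(b) therefore gives (M).

Next, put $m=\lambda/(1-\beta)$ and $A=R-\lambda+\beta PV_{(1,\cdot)}(\lambda)$. The advantages are
$$\Delta_{(1,i)}=A_i+d_i+m(1-\psi_i)-\beta\psi_iV_{(0,i)},$$
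$$\Delta_{(0,i)}=\phi_iA_i-c_i-m(1-\phi_i)-\beta V_{(0,i)}.$$
Comparison with engaging forever gives $A+m\ge\bar R$. Hence, by Assumption 2,
$$\Delta_{(1,i)}-\psi_i\Delta_{(0,i)}=d_i+\psi_ic_i+(1-\phi_i\psi_i)(A_i+m)\ge0.$$
Thus $\underline S(\lambda),\overline S(\lambda)\in\mathcal F$, and Theorem 1(c,d) applies.

At $\lambda=\lambda^*_y$, the optimal policy $\{\lambda^*>\lambda\}$ rests forever from $y$. Consequently,
$$F^S_y-F^\emptyset_y\le\lambda(G^S_y-G^\emptyset_y)\quad\text{for all }S\in\mathcal F,$$
with equality for $S=\{\lambda^*\ge\lambda\}$. The difference $G^S_y-G^\emptyset_y$ is positive when $y\in S$. Dividing by it and substituting the metrics above gives (11).

(b) If resting is optimal at $(0,i)$, then $V_{(0,i)}=0$. Also $V_{(1,\cdot)}\ge-d-\lambda e$. Together these give $\Delta_{(1,i)}(\lambda)\ge\tilde R_i-\lambda q_i$, which is positive for all large $\lambda$. So at large prices it is never optimal to rest at both $(0,i)$ and $(1,i)$. For the last assertion, take $R=1$ and $c=d=0$. □

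For constant $\psi$ we have $q=\psi>0$, and (11) is the index obtained in [9].

### 5.2. Two-Stage Index Computation

**Proposition 2.** *Let $|\mathcal X|=n$, under the hypotheses of Theorem 3(a). A first stage computes the continuation indices $\lambda^*_{(1,i)}$ in $O(n^3)$ arithmetic operations. A second stage then computes all switching indices $\lambda^*_{(0,i)}$ in $O(n\log n)$ operations.*

**Proof.** Start with $X^0=\emptyset$. Choose $i_k\notin X^{k-1}$ to maximize the ratio of the two expressions in (13), with $S_1=X^{k-1}$. Call the maximum $\nu_k$, put $X^k=X^{k-1}\cup\{i_k\}$, and store $\tilde F^{X^k}$ and $\tilde G^{X^k}$. Each step costs $O(n^2)$, by updating the inverse of the principal submatrix of $I-\beta P$ on $X^k$.

All states $(1,i)$ with $i\notin S_1$ lie in $\partial(S_0\oplus S_1)$, and their ratios do not depend on $S_0$. So these choices are the steps of a run of $\mathrm{AG}_{\mathcal F}$ that add states of the form $(1,i)$. Theorem 2 gives $\nu_k=\lambda^*_{(1,i_k)}$ and $\nu_1\ge\dots\ge\nu_n$. Put $\nu_{n+1}=-\infty$.

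For the second stage, fix $i=i_j$. Let $\ell_X(\lambda)$ be the numerator of the second ratio in (11) minus $\lambda$ times its denominator. The function $\ell=\max_{X\ni i}\ell_X$ is continuous and strictly decreasing. Its zero is $\lambda^*_{(0,i)}$, which is at most $\nu_j$ because the level sets of the index lie in $\mathcal F$.

For $\nu_{k+1}\le\lambda\le\nu_k$, the set $\{x:\lambda^*_{(0,x)}>\lambda\}\oplus X^k$ is an optimal member of $\mathcal F$. By (12), $X^k$ then maximizes $\tilde F^X_i-\lambda\tilde G^X_i$. Thus $\ell=\ell_{X^k}$ on this interval whenever $k\ge j$.

It follows that $\ell_{X^k}(\nu_k)$ is nondecreasing in $k\ge j$ and nonpositive at $k=j$. Bisection finds the last $k$ at which it is nonpositive, using $O(\log n)$ evaluations of constant cost. The zero of that linear function $\ell_{X^k}$ is $\lambda^*_{(0,i)}$. □

The second stage in [9] takes up to $(5/2)n^2+O(n)$ operations. In both methods, the first stage dominates the total cost.

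## 6. Conclusions

For a closed family of policies, optimality of the family implies indexability, for all rewards and price intervals, exactly when there is no reversal pair. This removes the finiteness, lattice and connectivity assumptions from the indexability theorem of [9]. On finite state spaces, the algorithmic conclusion of that theorem holds exactly for antimatroids. The original lattice assumption is what is needed to run the algorithm in both directions.

We have not characterized combinatorially the families for which (M) and (O) imply indexability alone. Lemma 2(a) gives a sufficient condition.
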